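# A Short Proof of the Greedy Guarantee for Single-Step Query Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anagnostopoulos, Becchetti, Castillo and Gionis model a search session as a random walk, and a query recommendation as a shortcut that diverts users who would otherwise have stopped. Their main theorem concerns placing at most $k$ shortcuts at a single query. Each shortcut has a fixed probability of being followed, and a session earns the nonnegative weight of its last query. The theorem states that a greedy choice achieves a fraction $1-x$ of the optimum, where $x$ measures how likely the shortcuts are to lead back to their origin.

We give a short, self-contained proof. We couple the sessions with and without recommendations, so that the whole effect of a set of shortcuts is one number, which satisfies one linear equation. No matrix is inverted or updated. When $x<1$, the same argument gives the factor $1-x$ for the improvement over recommending nothing, with weights of either sign.

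**Categories and Subject Descriptors**

H.3.3 [**Information Systems**]: Information Search and Retrieval; G.3 [**Probability and Statistics**]: Markov processes

## 1. INTRODUCTION

A search engine that suggests a query influences the rest of the user's session. Anagnostopoulos et al. [1] therefore evaluate recommendations by the expected utility of the entire session. To choose the recommendations shown at one query, they score each candidate in the graph *without* recommendations and keep the best ones. This rule ignores feedback, since a user who follows a recommendation may come back and follow another. Their main theorem [1, Theorems 5.3 and B.2] shows that the rule still achieves a fraction $1-x$ of the optimum, for an explicit return probability $x$.

The proof in [1] writes the objective in terms of the inverse of a perturbed matrix and updates that inverse by the Sherman–Morrison formula. The termination probabilities are perturbed too, so the result has four terms. These are translated into probabilities and then recombined.

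In this paper we replace that computation by two observations:

- First, recommendations take their probability only from termination. We may therefore pretend that they are shown only when the user is about to quit. Until that moment she follows the unperturbed walk. At that moment her expected utility changes by an amount $d$ that does not depend on her past.
- Second, $d=g+x'd$, where $g$ is the greedy score of the recommended set and $x'\le x$ is the probability of reaching such a moment again.

Thus the true gain is the greedy score divided by a number between $1-x$ and $1$, and the theorem follows.

**Assumptions.** We work in the setting of the original theorem. Recommendations are placed at one query, they draw fixed amounts of probability from termination, and the utility is the weight of the last query. The bound on total utility needs a sign condition, such as nonnegative weights, both here and in [1]. We do not treat the multi-step problem or the hardness result of [1], whose reduction uses probabilities that depend on the recommended set.

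**Roadmap.** After reviewing earlier work in Section 2, we fix the model in Section 3 and the objective in Section 4. Section 5 states the results and Section 6 concludes. The complete proof is in Appendix A.

## 2. PREVIOUS WORK

**Query recommendations.** The query-flow graph is due to Boldi et al. [3]. The optimization problem, the greedy algorithm, its guarantee, and the independence of the optimum from the initial distribution are all from [1]. That paper's matrix computation ends in a formula equivalent to our Fact 5.1 for sessions starting at the perturbed query. Our final comparison of the greedy and optimal sets is essentially theirs. Our contribution is the route to the formula, which is where nearly all of their proof is spent. We know of no other published proof of the theorem.

**Perturbation of Markov chains.** Avrachenkov and Litvak [2] study how new links out of a page change PageRank. For discounted Markov decision processes, Dadashi et al. [4] show that changing the policy at one state moves the value vector along a line. Equation (1) below is an instance of the same phenomenon. Wu and De Loera [9] compute the new values, again by the Sherman–Morrison formula.

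**Policy improvement.** The greedy algorithm is one step of Howard's policy improvement [5]. The performance-difference identity, as in Kakade and Langford [6], expresses the gain of such a step through visit counts in the *perturbed* chain, which must then be estimated separately. Oren et al. [7] treat improvement on a subset of the states by collapsing the excursions between visits to it. They also observe that a greedy step can be suboptimal even at one state.

**Restarts.** Conditioning on the first restart to obtain a renewal equation is a standard technique; see, for example, Pal and Reuveni [8]. We apply it by cutting the session at attempts to terminate. This choice makes the coefficients of the renewal equation exactly the greedy score and the return probability that appear in the theorem. Our proof does not invoke any of the results above.

## 3. USER-BEHAVIOR MODEL

### 3.1 Query reformulation graph

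There is a finite set of queries and an absorbing terminal state $t$. A *session* is a walk on these states with transition matrix $\mathbf P$. Each query $i$ has a real weight $w(i)$.

The *utility* of a session is the weight of the last query it visits before $t$. A session that never terminates has utility $0$. Utilities are thus bounded, and we need no assumption that sessions terminate.

### 3.2 Query-recommendation model

Fix the query $j$ at which recommendations are shown, with termination probability $\tau=\mathbf P_{jt}>0$. A set $Q$ of queries is *feasible* if $j\notin Q$ and $|Q|\le k$. We are given numbers $\rho_l\ge 0$, for $l\ne j$, such that $\sum_{l\in Q}\rho_l\le\tau$ for every feasible $Q$.

Recommending $Q$ changes only the following transition probabilities:

$$
\mathbf P'_{jl}=\mathbf P_{jl}+\rho_l\quad(l\in Q),\qquad\qquad \mathbf P'_{jt}=\tau-\sum_{l\in Q}\rho_l .
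$$

## 4. PROBLEM STATEMENT

Let $h_i(Q)$ be the expected utility of a session that starts at $i$ when $Q$ is recommended. Given an initial distribution $\pi_0$, the *single-step query recommendation problem* asks for a feasible $Q$ maximizing $\sum_i\pi_{0i}\,h_i(Q)$.

For an *unperturbed* session starting at $i$, let $V_i=h_i(\emptyset)$ be its expected utility, and let $p_i$ be the probability that its last query is $j$. Define

$$
g(Q)=\sum_{l\in Q}\frac{\rho_l}{\tau}\bigl(V_l-w(j)\bigr),\qquad
x(Q)=\sum_{l\in Q}\frac{\rho_l}{\tau}\,p_l,\qquad
x=\max_{Q\text{ feasible}}x(Q).
$$

Since $\sum_{l\in Q}\rho_l\le\tau$, we have $0\le x(Q)\le x\le1$.

In [1], our $h_j(Q)$, $\rho_l$, $\tau$ and $p_l$ are written $h(Q)$, $\rho_{jl}$, $\mathbf P_{jn}$ and $\pi^l_j$. The parameter $x$ is the same.

## 5. THE GREEDY ALGORITHM

### 5.1 Single-step query recommendations

We first describe the effect of an arbitrary set of recommendations.

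**FACT 5.1.** *For every feasible $Q$ there is a number $d(Q)$ such that*

$$h_i(Q)=V_i+p_i\,d(Q)\quad\text{for every query } i, \tag{1}$$

$$d(Q)=g(Q)+x(Q)\,d(Q). \tag{2}$$

By (1), a feasible set that maximizes $d$ is optimal for all initial distributions at once. This recovers [1, Fact 5.2].

Figure 1 shows the algorithm of [1].

```
Algorithm SSQR-Greedy
1: Q = ∅;  C = all queries other than j
2: while |Q| < k and some l in C has V_l > w(j) do
3:     move from C to Q a query l maximizing ρ_l (V_l − w(j))
4: return Q
```

**Figure 1: The greedy algorithm.**

The algorithm takes the terms of $g$ in decreasing order. It never takes a negative term, and it stops before taking $k$ terms only if no positive one remains. Hence its output $Q_{ALG}$ maximizes $g$ over the feasible sets. In particular, $g(Q_{ALG})\ge g(\emptyset)=0$.

The pseudocode in [1] leaves the range of $l$ in line 2 unstated. We take it to be the unchosen candidates, as the proof in [1] requires when it uses this same maximality.

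**THEOREM 5.2.** *In the model of Section 3, let $i$ be any query and let $Q$ be any feasible set.*

*(a) If the weights are nonnegative, then*

$$h_i(Q_{ALG})\ \ge\ (1-x)\,h_i(Q).$$

*(b) If $x<1$, then for arbitrary real weights*

$$h_i(Q_{ALG})-V_i\ \ge\ (1-x)\bigl(h_i(Q)-V_i\bigr).$$

Part (a), with $i=j$ and $Q$ optimal, is the theorem of [1]. Some sign condition is necessary: if all weights equal $-1$ and all sessions terminate, the inequality in (a) fails whenever $x>0$. The proof in [1] uses $V_j\ge0$ and $x<1$. Under exactly these conditions its conclusion also follows from (b).

### 5.2 Special cases

**The case of no incoming links.** If no other query links to $j$, then $p_l=0$ for all $l\ne j$. Hence $x=0$, and by (b) the greedy set is optimal, as observed in [1].

**A tight instance.** Let $0<c<1$, $\varepsilon>0$ and $k=1$. Take three queries $j,u,v$ with

$$w(j)=0,\qquad w(u)=1-c+\varepsilon,\qquad w(v)=1,\qquad \rho_u=\rho_v=1.$$

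Unperturbed sessions at $j$ or $u$ terminate immediately. From $v$ they move to $j$ with probability $c$ and otherwise terminate. Then $x=c$ and $V_v=1-c<V_u$. The algorithm therefore picks $u$, and $h_j(\{u\})=1-x+\varepsilon$. If $v$ is recommended instead, a session from $j$ almost surely ends at $v$, so $h_j(\{v\})=1$. Thus the factor $1-x$ cannot be improved for any $x\in(0,1)$.

## 6. CONCLUSIONS

When recommendations at one query act only on users who are about to quit, their effect on the expected final weight is governed by a scalar renewal equation. This gives both the greedy guarantee of [1] and the independence of the optimum from the initial distribution, using only the Markov property. With recommendations at several queries there is one unknown for each of them, and we make no claim about that case.

## APPENDIX

## A. SINGLE-STEP QUERY RECOMMENDATIONS

**PROOF OF FACT 5.1.** Let the user draw her steps from $\mathbf P$. Each time she draws the step $j\to t$, interrupt it with an *offer*: she moves instead to $l\in Q$ with probability $\rho_l/\tau$, and terminates with the remaining probability. This transfers probability $\tau\cdot\rho_l/\tau=\rho_l$ from $j\to t$ to $j\to l$, so her session has transition matrix $\mathbf P'$.

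At an offer, terminating gives utility $w(j)$. By the Markov property, moving to $l$ gives expected utility $h_l(Q)$. So, whatever her past, her expected utility on receiving an offer is $w(j)+d(Q)$, where

$$
d(Q):=\sum_{l\in Q}\frac{\rho_l}{\tau}\bigl(h_l(Q)-w(j)\bigr).
$$

Start her at $i$, and compare her session with the unperturbed session that uses the same draws from $\mathbf P$. With probability $p_i$ the unperturbed session ends at $j$ and earns $w(j)$, while she receives her first offer and expects $w(j)+d(Q)$. Otherwise she receives no offer, and the two sessions are identical. This proves (1).

Substituting (1) for each $h_l(Q)$ in the definition of $d(Q)$ gives (2). $\square$

**PROOF OF THEOREM 5.2.** If $x=1$, part (a) says only that $h_i(Q_{ALG})\ge0$, which holds for nonnegative weights. So let $x<1$.

By (2), $d(Q)=g(Q)/(1-x(Q))$ for every feasible $Q$. Since $Q_{ALG}$ maximizes $g$ and $g(Q_{ALG})\ge0$,

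$$
(1-x)\,d(Q)\ \le\ \frac{1-x}{1-x(Q)}\,g(Q_{ALG})\ \le\ g(Q_{ALG})\ \le\ d(Q_{ALG}).
$$

Multiplying by $p_i$ and using (1) gives (b). For nonnegative weights we have $V_i\ge(1-x)V_i$, and adding this to (b) gives (a). $\square$
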